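\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\bn}{\{\pm1\}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Build}{\textnormal{\textsc{BuildStabilizingDT}}}

\title{Universal guarantees for decision tree induction:\\ a short proof via correlations}
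\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the universal guarantee that Blanc, Gupta, Lange, and Tan stated for their top-down decision tree learner. For every target $f:\bn\to\bits$, the learner reaches error $O(\opt_s)+\eps$ under the uniform distribution with a tree of size $s^{O((\log s)^2/\eps^2)}$. Here $\opt_s$ is the least error of any size-$s$ tree. The original proof invokes an inequality now known to be false, and the later analysis that avoids it has $\eps^3$ in place of $\eps^2$.

Both earlier arguments track the {\sl variance} of a smoothed target. We track the {\sl correlation} of the target with the optimal tree, which is linear and measures classification error exactly. This removes their case analysis and their conversions between norms. It also shows that the same learner reaches error $\opt_s+\eps$ at size $s^{O((\log s)^2/\eps^3)}$.
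\end{abstract}

\section{Introduction}

In practice, decision trees are grown greedily from the root. Heuristics such as ID3, C4.5, and CART judge an attribute by how well it predicts the label on its own. They therefore see no reason to query either relevant attribute of the target $x_ix_j$, although a tree with four leaves computes it.

\paragraph{A higher-order splitting criterion.}
Blanc, Gupta, Lange, and Tan~\cite{BGLT20} proposed judging an attribute by its {\sl noisy low-degree influence}, which also credits the small sets of attributes that contain it. Their main theorem says that the resulting algorithm, \Build, works for every target: at size $s^{\tilde O((\log s)^2/\eps^2)}$ its error is $O(\opt_s)+\eps$. That theorem is the subject of this paper.

\paragraph{A gap in the original analysis.}
The proof in~\cite{BGLT20} uses a semimetric version of an inequality of O'Donnell, Saks, Schramm, and Servedio (OSSS)~\cite{OSSS05}. As reported in~\cite[Remark~1]{BLT22}, that version is false. The instance used asserts that
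\[ \Cov(T,g)\le k\sum_{i}\Pr[\,T\text{ queries }\bx_i\,]\cdot\sum_{S\ni i}\widehat g(S)^2 \]
for every depth-$k$ tree $T$ and real-valued $g$. For $T=x_1$ and $g=x_1/2$ this reads $\frac12\le\frac14$.

\paragraph{Prior work: a guarantee with a weaker size bound.}
The closest earlier work, and the simplest valid analysis we know of, is by Blanc, Lange, and Tan~\cite[Lemma~1]{BLT22}. They treat a variant that grows a complete tree using untruncated noisy influences, which they estimate with membership queries. They obtain error $O(\opt_s)+\eps$ at size $s^{O((\log s)^2/\eps^3)}$.

Their proof keeps the plan of~\cite{BGLT20}. It imports an $L_1$ form of the OSSS inequality and turns it into a bound involving the variance of the smoothed target. It then distinguishes two cases according to the size of that variance. In the low-variance case, two further propositions and repeated triangle inequalities lead back to classification error.

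\subsection{Our contributions}

\begin{enumerate}
\item {\sl A direct proof.} We prove that for {\sl every} partial tree, greedy or not, labeling the leaves by majority gives
\[ \text{error}\ \le\ \opt_s+\tfrac78\eps+\tfrac12(\log s)\sqrt{\text{sum of the scores of the leaves}}. \tag{$\star$} \]
A telescoping sum shows that greedy splitting makes the last term small at some step, and the theorem follows. The variance of the smoothed target, the two cases, the rounding step, and the depth truncation of~\cite{BGLT20} all disappear. Each half of the proof rests on writing a function as $a+x_ib$: first the target, then the optimal tree. We quote nothing beyond the Fourier expansion and, for sampling, Hoeffding's inequality.

\item {\sl The theorem at full strength.} We keep the algorithm of~\cite{BGLT20}, its parameters $\delta$ and $d$, and its use of random examples only, and we obtain the $\eps^2$ in the exponent. We know of no earlier valid proof of this statement.

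\item {\sl Error $\opt_s+\eps$.} The coefficient of $\opt_s$ in $(\star)$ is $1$. At the price of one more factor of $1/\eps$ in the exponent, this gives the error bound that~\cite{BGLT20} ask for in their conclusion.
\end{enumerate}

\subsection{Formal statements of the algorithm and main result}

\paragraph{Setting and notation.}
Random variables are in boldface, $\bx$ is uniform on $\bn$, and $\log$ has base $2$. The size of a tree is its number of leaves, and no path queries an attribute twice. Put $\error_f(T)=\Pr[T(\bx)\ne f(\bx)]$, and let $\opt_s$ be its minimum over trees of size at most $s$. We assume $s\ge2$, since for $s=1$ a single leaf is optimal.

A {\sl partial tree} $T^\circ$ has unlabeled leaves. A leaf $\ell$ has depth $|\ell|$, and $\bell$ denotes the leaf that $\bx$ reaches, so $\Pr[\bell=\ell]=2^{-|\ell|}$. The restriction of a function $h$ by the path to $\ell$ is $h_\ell$, viewed as a function on $\bn$ that ignores the fixed attributes. The {\sl $f$-completion} $T^\circ_f$ labels each $\ell$ with the sign of $\E[f_\ell]$. No labeling has smaller error, so splitting a leaf never increases $\error_f(T^\circ_f)$.

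\paragraph{The splitting criterion.}
Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\widehat h(S)=\E[h\chi_S]$. The {\sl $\delta$-noisy $d$-wise influence} of $i$ on $h$ is
\[ \Inf_i^{(\delta,d)}(h)=\sum_{S\ni i,\ |S|\le d}(1-\delta)^{|S|}\,\widehat h(S)^2. \]
Figure~\ref{fig:alg} gives the algorithm.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
$\Build_f(t,\delta,\eps)$:
\begin{enumerate}
\item Set $d=\log(1/\eps)/\delta$, and let $T^\circ$ be a single leaf.
\item Repeat until $T^\circ$ has $\min\{t,2^n\}$ leaves: among all leaves $\ell$ and attributes $x_i$ not on the path to $\ell$, find a pair maximizing
\[ \score(\ell,i)=2^{-|\ell|}\cdot\Inf_i^{(\delta,d)}(f_\ell), \]
and split $\ell$ on $x_i$.
\item Return $T^\circ_f$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm of~\cite{BGLT20}.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Main result]\label{thm:universal}
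Let $f:\bn\to\bits$ be arbitrary, $s\ge2$, $\eps\in(0,\frac12)$, and $\delta=\eps/\log s$. For a suitable $t=s^{O((\log s)^2/\eps^2)}$, the algorithm $\Build_f(t,\delta,\eps)$ takes time $(ns)^{O((\log s)^2/\eps^2)}$ and outputs a tree $T$ of size at most $t$ with
\[ \error_f(T)\le\tfrac{17}{16}\,\opt_s+\eps. \]
With $\eps^3$ in place of $\eps^2$ in both exponents, the error is at most $\opt_s+\eps$.
\end{theorem}

\begin{remark}[Exact and estimated scores]\label{rem:slack}
The analysis in~\cite{BGLT20} treats scores as exact. We allow the score of each chosen split to fall short of the maximum by up to $\eps/t$. Our error bounds thus hold with certainty for the exact algorithm, and with high probability for its implementation from uniform random examples. Running times refer to that implementation, which is given in Section~\ref{sec:general}.
\end{remark}

\subsection{Other related work}

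The individual tools below are known, and our contribution is the shorter route through them. Noise stability was used as a potential in the regularity lemmas of~\cite{OSTW10,Jon16}. Lemma~\ref{lem:greedy} condenses the potential and harmonic-sum argument of~\cite{BGLT20}. Lemma~\ref{lem:cov} is a form of the valid two-function OSSS inequality~\cite{OSSS05}; see also~\cite[\S8.6]{OD14}. We prove it in a few lines by eliminating the root query, an idea found in the proofs of Lee~\cite{Lee10} and of Jain and Zhang~\cite{JZ11}.

We charge the cost of smoothing to the optimal tree instead of the target. This device comes from Blanc, Lange, Qiao, and Tan~\cite{BLQT21}, and is in the spirit of~\cite{KKMS08}. The learner of~\cite{BLQT21} attains error $\opt_s+\eps$, but it uses dynamic programming and membership queries. For targets that are exactly small trees, greedy splitting by ordinary influence, also with queries, is analyzed in~\cite{BLT20} and over product distributions in~\cite{SGBH26}.

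\section{Preliminaries}

For $g,h:\bn\to\R$, let $\ip gh=\E[gh]=\sum_S\widehat g(S)\widehat h(S)$ and $\Cov(g,h)=\ip gh-\E[g]\E[h]$. Norms are taken under the uniform distribution. For each $i$ we can write
\begin{equation}\label{eq:decomp}
h=\tfrac12(h_{x_i=1}+h_{x_i=-1})+x_iD_ih,\qquad\text{where } D_ih=\tfrac12(h_{x_i=1}-h_{x_i=-1})=\sum_{S\ni i}\widehat h(S)\chi_{S\setminus\{i\}}.
\end{equation}

Let $\tilde\bx$ be $\bx$ with each coordinate flipped independently with probability $\delta/2$. The {\sl smoothing} of $h$ is
\[ h_\delta(x)=\E[h(\tilde\bx)\mid\bx=x]=\sum_S(1-\delta)^{|S|}\widehat h(S)\chi_S(x), \]
so $\ip{g}{h_\delta}=\ip{g_\delta}{h}$. The {\sl noise stability} of $h$ is the quadratic form $\Stab(h)=\ip h{h_\delta}$. If $h$ is $\pm1$-valued, its {\sl noise sensitivity} is $\NS_\delta(h)=\Pr[h(\bx)\ne h(\tilde\bx)]$, and
\begin{equation}\label{eq:ns}
\Stab(h)=1-2\,\NS_\delta(h),\qquad \|h-h_\delta\|_1\le\E|h(\bx)-h(\tilde\bx)|=2\,\NS_\delta(h).
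\end{equation}

\begin{fact}\label{fact:tree}
A tree $T$ of size at most $s$ has average depth $\Delta(T):=\E|\bell|\le\log s$, and $\NS_\delta(T)\le\frac\delta2\log s$.
\end{fact}

\begin{proof}
By concavity, $\E|\bell|\le\log\E[2^{|\bell|}]\le\log s$. Noise changes the output only if it flips an attribute on the path of $\bx$, which happens with probability at most $\frac\delta2\Delta(T)$.
\end{proof}

Finally, let $M(h)=\max_i\Inf_i^{(\delta,d)}(h)$. The {\sl total score} of a partial tree is $\sigma(T^\circ)=\E_{\bell}[M(f_{\bell})]$, the sum over its leaves of their best scores.

\section{Noise stabilization drives the scores down}

\begin{lemma}[Some tree has small total score]\label{lem:greedy}
Let $\delta\in(0,1)$ and $2\le t\le2^n$. One of the partial trees $T^\circ_1,\dots,T^\circ_t$ built by $\Build_f(t,\delta,\eps)$ has
\[ \sigma(T^\circ_j)\le\frac{2\,\NS_\delta(f)/\delta+\eps}{\ln t}. \]
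\end{lemma}

\begin{proof}
Write $f_\ell=a+x_ib$ as in~\eqref{eq:decomp}. Its stability is $\Stab(a)+(1-\delta)\Stab(b)$. Its two restrictions $a\pm b$ have average stability $\Stab(a)+\Stab(b)$. The difference is
\[ \delta\,\Stab(b)=\delta\sum_{S\ni i}(1-\delta)^{|S|-1}\widehat{f_\ell}(S)^2\ \ge\ \delta\,\Inf_i^{(\delta,d)}(f_\ell). \]
So splitting $\ell$ on $x_i$ raises the potential $\E_{\bell}[\Stab(f_{\bell})]$ by at least $\delta\cdot\score(\ell,i)$.

The potential starts at $1-2\,\NS_\delta(f)$ and never exceeds $1$. Since $T^\circ_j$ has $j$ leaves, the $j$th split has score at least $\sigma(T^\circ_j)/j-\eps/t$. Hence
\[ \sum_{j=1}^{t-1}\frac{\sigma(T^\circ_j)}{j}\le\frac{2\,\NS_\delta(f)}{\delta}+\eps, \]
and the lemma follows from $\sum_{j=1}^{t-1}1/j\ge\ln t$.
\end{proof}

\section{Small scores imply small error}

We first show that a small tree has little covariance with any function whose derivatives are all small.

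\begin{lemma}\label{lem:cov}
For every decision tree $T:\bn\to\bits$ and every $g:\bn\to\R$,
\[ \Cov(T,g)\le\Delta(T)\cdot\max_i\|D_ig\|_2. \]
\end{lemma}

\begin{proof}
Both sides vanish if $T$ is a leaf. Otherwise, let the root query $x_i$ and have subtrees $T_+$ and $T_-$. By~\eqref{eq:decomp}, $T=\frac12(T_++T_-)+x_iD_iT$, so
\begin{equation}\label{eq:rec}
\Cov(T,g)=\tfrac12\Cov(T_+,g)+\tfrac12\Cov(T_-,g)+\ip{D_iT}{D_ig}.
\end{equation}
The last term is at most $\|D_ig\|_2$ because $|D_iT|\le1$. Since $\Delta(T)=\frac12\Delta(T_+)+\frac12\Delta(T_-)+1$, induction finishes the proof.
\end{proof}

We can now prove $(\star)$.

\begin{lemma}[Error in terms of total score]\label{lem:error}
Let $\eps\in(0,\frac12)$, $\delta=\eps/\log s$, and $d=\log(1/\eps)/\delta$. Every partial tree $T^\circ$ satisfies
\[ \error_f(T^\circ_f)\le\opt_s+\tfrac78\eps+\tfrac12(\log s)\sqrt{\sigma(T^\circ)}. \]
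\end{lemma}

\begin{proof}
Take any $h:\bn\to\bits$ and any tree $T$ of size at most $s$. Let $g$ be the part of $h_\delta$ of degree at most $d$. Its Fourier expansion shows that $\E[g]=\E[h]$, that $\|D_ig\|_2^2\le M(h)$ for all $i$, and that
\begin{equation}\label{eq:tail}
\|h_\delta-g\|_2\le(1-\delta)^d\le\eps^{\log e}\le\tfrac2e\,\eps\le\tfrac34\eps,
\end{equation}
where the third inequality uses $\eps\le\frac12$. Now split the correlation of $T$ with $h$ into three terms:
\begin{equation}\label{eq:three}
\ip Th=\ip{T-T_\delta}{h}+\ip{T}{h_\delta-g}+\ip Tg.
\end{equation}
The first is at most $\|T-T_\delta\|_1\le\eps$, by~\eqref{eq:ns} and Fact~\ref{fact:tree}. The second is at most $\frac34\eps$, by~\eqref{eq:tail}. The third is at most $|\E[h]|+\Cov(T,g)$. Lemma~\ref{lem:cov} therefore gives
\[ \ip Th\le|\E[h]|+\tfrac74\eps+(\log s)\sqrt{M(h)}. \]

Let $T^\star$ be a tree of size at most $s$ with error $\opt_s$. At each leaf $\ell$ of $T^\circ$, apply this bound to $h=f_\ell$ and $T=T^\star_\ell$, which also has size at most $s$. Averaged over $\bell$, the left side is $\ip{T^\star}f=1-2\,\opt_s$, and the first term on the right is $1-2\,\error_f(T^\circ_f)$. By concavity of the square root,
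\[ 1-2\,\opt_s\le1-2\,\error_f(T^\circ_f)+\tfrac74\eps+(\log s)\sqrt{\sigma(T^\circ)}. \qedhere \]
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}

Both parts of Theorem~\ref{thm:universal} come from one bound that holds at every size.

\begin{theorem}\label{thm:rate}
Let $f,s,\eps,\delta$ be as in Theorem~\ref{thm:universal}, and let $t\ge2$. Then $\Build_f(t,\delta,\eps)$ takes time $\mathrm{poly}(t,n^d,1/\eps)$ and outputs a tree $T$ with
\[ \error_f(T)\le\opt_s+\tfrac{29}{32}\eps+\sqrt{\frac{(4\,\opt_s+\eps)(\log s)^3}{2\eps\ln t}}. \]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:universal} assuming Theorem~\ref{thm:rate}}

For $\eta\in(0,1]$, take $t=\lceil\exp(512(\log s)^3/(\eta\eps^2))\rceil$. By the AM--GM inequality, the square root is at most
\[ \tfrac1{32}\sqrt{\eps\cdot\eta(4\,\opt_s+\eps)}\le\tfrac1{32}\eps+\tfrac{\eta}{16}\opt_s. \]
The error is thus at most $(1+\frac\eta{16})\opt_s+\frac{15}{16}\eps$. The first claim is the case $\eta=1$, and the second is the case $\eta=\eps$. The time bounds follow from $d\le(\log s)/\eps^2$. \qed

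\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:general}

\paragraph{Error.}
We may assume $t\le2^n$, since otherwise the final tree is complete and its $f$-completion equals $f$. Let $T^\star$ be an optimal tree. If $f(\bx)\ne f(\tilde\bx)$, then $T^\star$ errs at $\bx$, errs at $\tilde\bx$, or has $T^\star(\bx)\ne T^\star(\tilde\bx)$. So Fact~\ref{fact:tree} gives $2\,\NS_\delta(f)\le4\,\opt_s+\eps$. By Lemma~\ref{lem:greedy}, some $T^\circ_j$ has
\[ \sigma(T^\circ_j)\le\frac{(4\,\opt_s+\eps)/\delta+\eps}{\ln t}\le\frac{2(4\,\opt_s+\eps)\log s}{\eps\ln t}. \]
Insert this in Lemma~\ref{lem:error}, and recall that later splits cannot increase the error. The $f$-completion of the final tree then meets the claimed bound with $\eps/32$ to spare.

\paragraph{Running time.}
It remains to implement the algorithm from random examples. Let $\gamma=\eps/(32t)$, and let $N\le(n+1)^d$ be the number of sets $S$ with $|S|\le d$.

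If $2^{-|\ell|}<\gamma$, all scores at $\ell$ are below $\gamma$. We estimate them by $0$ and label $\ell$ arbitrarily. At any other leaf, we use fresh examples to estimate
\[ \widehat{f_\ell}(S)=2^{|\ell|}\,\E\big[f(\bx)\chi_S(\bx)\mathbf 1\{\bx\text{ reaches }\ell\}\big] \]
to within $\gamma/(3N)$, for each $S$ of size at most $d$ that avoids the path to $\ell$. (Sets that meet the path have coefficient $0$.) We label $\ell$ by the sign of the estimate for $S=\emptyset$. The quantities being averaged are bounded by $1/\gamma$, and fewer than $2t$ leaves are ever created. By Hoeffding's inequality and a union bound, time $\mathrm{poly}(t,n^d,1/\eps)\cdot\log(2/p)$ suffices for all estimates to be accurate with probability $1-p$.

In that event every score is known to within $\gamma$. So the split with the best estimate is within $2\gamma\le\eps/t$ of the maximum, as Remark~\ref{rem:slack} allows. A wrong label at $\ell$ adds $2^{-|\ell|}|\E[f_\ell]|$ to the error, which is at most $\gamma$ for both kinds of leaves. Wrong labels thus cost at most $t\gamma=\eps/32$ in total. \qed

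\section{Conclusion and discussion}

The universal guarantee for \Build\ comes down to two facts. Scores cannot stay large, because noise stability is bounded. Where scores are small, no small tree predicts the target much better than a constant does.

The paper~\cite{BGLT20} reaches its main result through an intermediate theorem about arbitrary noise rates. Our proof does not need that theorem, but it is affected by the same gap, so we recover it in Appendix~\ref{app:ns}. We close with two questions.
\begin{enumerate}
\item {\sl Is the extra factor of $1/\eps$ needed?} We do not know whether the algorithm already has error $\opt_s+\eps$ at size $s^{\tilde O((\log s)^2/\eps^2)}$.
\item {\sl A smaller power of $\log s$?} Our bound on $\ln t$ takes two factors of $\log s$ from Lemma~\ref{lem:cov} and one from the noise rate. Is there a target that forces all three?
\end{enumerate}

\begin{thebibliography}{KKMS08}

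\bibitem[BGLT20]{BGLT20} G.~Blanc, N.~Gupta, J.~Lange, and L.-Y.~Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. In {\em NeurIPS}, 2020. arXiv:2010.08633.

\bibitem[BLQT21]{BLQT21} G.~Blanc, J.~Lange, M.~Qiao, and L.-Y.~Tan. Properly learning decision trees in almost polynomial time. In {\em FOCS}, 2021. arXiv:2109.00637.

\bibitem[BLT20]{BLT20} G.~Blanc, J.~Lange, and L.-Y.~Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. In {\em ITCS}, 2020. arXiv:1911.07375.

\bibitem[BLT22]{BLT22} G.~Blanc, J.~Lange, and L.-Y.~Tan. Reconstructing decision trees. arXiv:2012.08735, version of May 2022.

\bibitem[Jon16]{Jon16} C.~Jones. A noisy-influence regularity lemma for Boolean functions. arXiv preprint, 2016.

\bibitem[JZ11]{JZ11} R.~Jain and S.~Zhang. The influence lower bound via query elimination. {\em Theory of Computing}, 7:147--153, 2011.

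\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. {\em SIAM Journal on Computing}, 37(6):1777--1805, 2008.

\bibitem[Lee10]{Lee10} H.~K.~Lee. Decision trees and influence: an inductive proof of the OSSS inequality. {\em Theory of Computing}, 6:81--84, 2010.

\bibitem[O'D14]{OD14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[OSSS05]{OSSS05} R.~O'Donnell, M.~Saks, O.~Schramm, and R.~Servedio. Every decision tree has an influential variable. In {\em FOCS}, pages 31--39, 2005.

\bibitem[OSTW10]{OSTW10} R.~O'Donnell, R.~Servedio, L.-Y.~Tan, and A.~Wan. A regularity lemma for low noisy-influences. Manuscript, 2010.

\bibitem[SGBH26]{SGBH26} A.~Soltani Moakhar, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Decision tree learning on product spaces. In {\em ICML}, 2026. arXiv:2605.12983.

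\end{thebibliography}

\appendix

\section{The guarantee at an arbitrary noise rate}\label{app:ns}

The following is the intermediate theorem of~\cite[Section~5]{BGLT20}, with explicit constants. Nothing above depends on it.

\begin{theorem}
Let $f:\bn\to\bits$ and $\delta,\kappa\in(0,1)$ satisfy $\NS_\delta(f)\le\kappa$. Let $s\ge2$, $\eps\in(0,\frac12)$, and $k=\lceil\log(32s/\eps)\rceil$. If $\ln t\ge32k\kappa(\log s)/(\eps\delta)$, then $\Build_f(t,\delta,\eps)$ takes time $\mathrm{poly}(t,n^d,1/\eps)$ and outputs a tree with error at most $3\,\opt_s+2\kappa+\eps$.
\end{theorem}

\begin{proof}
The implementation is that of Section~\ref{sec:general}, so it suffices to find some $T^\circ_j$ whose $f$-completion meets the bound with $\eps/32$ to spare. As before, assume $t\le2^n$. We have
\[ 2\kappa\ge\sum_S\big(1-(1-\delta)^{|S|}\big)\widehat f(S)^2\ge\delta\,\Var(f), \]
so a single leaf has error at most $\frac12\Var(f)\le\kappa/\delta$. We may therefore assume $\eps\le2\kappa/\delta$. Lemma~\ref{lem:greedy} then provides $T^\circ=T^\circ_j$ whose total score $\sigma$ satisfies $k\sigma\log s\le\eps/8$.

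Let $I(h)=\sum_S|S|\,\widehat h(S)^2$. In the notation of~\eqref{eq:rec}, $I(T)=\frac12I(T_+)+\frac12I(T_-)+\|D_iT\|_2^2$. Bound the last term of~\eqref{eq:rec} by $\|D_iT\|_2\|D_ig\|_2$. The same induction, with Cauchy--Schwarz applied to the three terms, gives
\begin{equation}\label{eq:refined}
\Cov(T,g)\le\sqrt{I(T)\Delta(T)}\cdot\max_i\|D_ig\|_2.
\end{equation}

Now let $T$ be an optimal tree cut off at depth $k$. Its error $\alpha$ is at most $\opt_s+s2^{-k}\le\opt_s+\eps/32$. Apply~\eqref{eq:three} to $T_\ell$ and $f_\ell$. Its first term equals $\ip{T_\ell}{f_\ell-(f_\ell)_\delta}$, so \eqref{eq:ns}, \eqref{eq:tail}, and~\eqref{eq:refined} give
\[ \ip{T_\ell}{f_\ell}\le|\E[f_\ell]|+2\,\NS_\delta(f_\ell)+\tfrac34\eps+\sqrt{I(T_\ell)\,M(f_\ell)\log s}. \]

We average this over the leaves, writing $\beta=\error_f(T^\circ_f)$. The potential of Lemma~\ref{lem:greedy} never decreases, so $\E_{\bell}[\NS_\delta(f_{\bell})]\le\kappa$. Each $T_\ell$ has degree at most $k$, and $T^\circ_f$ is constant on each leaf, so
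\[ \E_{\bell}[I(T_{\bell})]\le k\,\E_{\bell}[\Var(T_{\bell})]\le k\,\|T-T^\circ_f\|_2^2\le4k(\alpha+\beta). \]
By Cauchy--Schwarz,
\[ 1-2\alpha\le1-2\beta+2\kappa+\tfrac34\eps+2\sqrt{(\alpha+\beta)\,k\sigma\log s}. \]
The last term is at most $\alpha+\beta+\eps/8$. Hence $\beta\le3\alpha+2\kappa+\frac78\eps\le3\,\opt_s+2\kappa+\frac{31}{32}\eps$.
\end{proof}

\end{document}
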